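# Learning Equal-Variance SEMs without Recovering the Graph, and Why Polynomial Time Squares the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-structured Bayesian networks on $d$ variables can be learned to total variation distance $\varepsilon$ in polynomial time from the statistically optimal $\tilde O(d/\varepsilon^2)$ samples. We determine what replaces this guarantee for Gaussian linear structural equation models (SEMs) with equal error variances, on an unknown DAG of any fixed in-degree $k\ge3$. First, the top-down conditional-risk recursion returns an accurate model of in-degree $k$ from $O(d^2\log d/\varepsilon^4)$ samples, even when its ordering is wrong. No condition on the edge weights is needed, and the bound extends, up to logarithms, to Laplace, Student-$t$, Cauchy and exponential noise. Second, this rate is essentially optimal for efficient learners. Exhaustive search needs only $\tilde O(d/\varepsilon^2)$ samples, but a polynomial-time learner using $d^{2-\gamma}/\varepsilon^4$ samples, for any $\gamma>0$, would imply $\mathsf{NP}\subseteq\mathsf{P/poly}$. This remains true if the learner may return any constant in-degree and unequal variances.

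## 1 Introduction

A linear SEM describes a random vector $X=(X_1,\dots,X_d)^\top$ through

$$X=\Lambda X+N,\tag{1}$$

where the support of $\Lambda$ is a directed acyclic graph (DAG) and the noise variables $N_i$ are independent. If each variable has at most $k$ parents, the model has at most $kd$ coefficients. One can ask to recover the DAG from data, but this is impossible when some edges are very weak. One can instead ask for a sparse SEM whose *distribution* is within $\varepsilon$ of the truth in total variation. This second task, proper distribution learning, makes sense for every choice of weights.

**Learning the distribution.** For trees, the Chow–Liu algorithm solves this task efficiently with the optimal $\tilde O(d/\varepsilon^2)$ samples (Bhattacharyya et al., 2021; Daskalakis and Pan, 2021; Wang et al., 2024). It is an open problem which richer classes can be learned efficiently, and at what cost in samples (see Choo et al., 2024; Bhattacharyya et al., 2024). The known extensions restrict the shape of the graph, and most need its skeleton as input.

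The equal-variance Gaussian model (Peters and Bühlmann, 2014) is a natural test, since it allows every DAG and has efficient recovery algorithms. Their guarantees, however, assume a lower bound on the edge weights. To our knowledge, neither an efficient proper learner nor a hardness result was known without that assumption.

**Our results.** We settle the problem for this model, for every fixed $k\ge3$, up to a factor $d^{o(1)}$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, proper learning takes

$$\tilde\Theta\big(d/\varepsilon^2\big)\ \text{samples with unlimited time},\qquad d^{2\pm o(1)}/\varepsilon^4\ \text{samples in polynomial time}.$$

The upper bound builds on Shah, Birmpa and Morrison (2026). They order variables by *conditional risk*, the expected negative log-likelihood of a regression residual, and use the entropy of the noise to certify a source. We use the same value as a budget. Whatever mistakes the top-down recursion has made, some remaining variable meets the budget, and the total overspend equals the Kullback–Leibler (KL) divergence of the fitted model.

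For the lower bound, we hide a satisfying assignment in the directions of weak edges of size $b$. An ordering that does not encode a solution costs about $b^2$ in KL divergence. Yet each sample carries only about $b^4$ information on the solution. The learner must therefore find one by computation.

**Paper organization.** Sections 2 and 3 cover earlier work and notation. Section 4 gives the results and constructions, and Section 5 lists what remains open. Proofs are in Appendix A.

## 2 Related Work

Earlier results differ in whether they target the graph or the distribution. Table 1 collects those of the second kind for Gaussian models.

| Model | Unlimited time | Polynomial time |
|---|---|---|
| Known DAG (Bhattacharyya et al., 2022) | $\tilde\Theta(d/\varepsilon^2)$ | $\tilde\Theta(d/\varepsilon^2)$ |
| Unknown tree (Wang et al., 2024) | $\tilde\Theta(d/\varepsilon^2)$ | $\tilde\Theta(d/\varepsilon^2)$ |
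| **Unknown DAG, equal variances, $k\ge3$ (this paper)** | $\tilde\Theta(d/\varepsilon^2)$ | $d^{2\pm o(1)}/\varepsilon^4$ |

*Table 1: Sample complexity of proper learning at constant in-degree. The last lower bound assumes $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.*

For graph recovery under equal variances, Ghoshal and Honorio (2018) work bottom-up and Chen et al. (2019) work top-down. Gao et al. (2022) sharpen the top-down analysis. Daskalakis et al. (2025) remove its dependence on the condition number, and show that edges of weight $b$ force order $b^{-4}$ samples. Shin et al. (2026) avoid subset search by controlling score errors from one side only, under a margin assumption. Shah et al. (2026) prove population correctness for general noise. All of these arguments show that every selection is correct. We use the recursion of Chen et al. with the loss of Shah et al., and analyze runs in which selections are incorrect.

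For distribution learning with discrete variables, efficient proper learners are known for polytrees and chordal graphs with a given skeleton (Choo et al., 2024; Bhattacharyya et al., 2024). Brustle et al. (2020) handle general DAGs in exponential time by hypothesis selection, and our Proposition 9 uses that standard method.

On the negative side, Chickering et al. (2004) and Bhattacharyya et al. (2025) prove that finding an exact small representation of a discrete distribution is NP-hard. Our problem is solvable in polynomial time, so its hardness must disappear as the sample grows. Blanc et al. (2025) obtain tradeoffs of this kind from worst-case assumptions, for specially constructed Boolean concept classes.

Our reduction borrows several classical ideas. Gadgets that encode an acyclicity problem appear in Chickering et al. (2004), and either-or ordering constraints appear in the polygraphs of Papadimitriou (1979). We also use the usual proof that grids have large treewidth, and a halving argument in the style of Adleman (1978).

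## 3 Notation

Let $[d]=\{1,\dots,d\}$, let $1\le k<d$, and let $\mathrm{PA}(i)$ be the parents of $i$. The noise variables in (1) are i.i.d. with known density $f$, and $\phi$ is the standard normal density. We write $P_\Lambda$ for the law of $X$, and $\mathcal P_f(d,k)$ for the set of these laws with in-degree at most $k$. Acyclicity gives $\det(I-\Lambda)=1$.

A *proper learner* receives $n$ independent samples from $P\in\mathcal P_f(d,k)$. With probability at least $2/3$, it must return an acyclic $\hat\Lambda$ of in-degree at most $k$ with $\mathrm{TV}(P,P_{\hat\Lambda})\le\varepsilon$. Polynomial time means polynomial in $d$ and $1/\varepsilon$ for fixed $k$. Sample averages are written $\hat{\mathbb E}$, and $C,c$ denote positive constants.

For centered nondegenerate Gaussians $P,Q$, let $\lambda$ be the vector of eigenvalues of $\Sigma_Q^{-1}\Sigma_P-I$. Then

$$\mathrm{KL}(P\|Q)=\tfrac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big),\qquad \mathrm{TV}(P,Q)\ge\tfrac1{100}\min\{1,\|\lambda\|_2\}.\tag{2}$$

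The inequality is from Devroye et al. (2018, Theorem 1.1). Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,

$$\mathrm{TV}(P,Q)\le\varepsilon\le1/300\quad\Longrightarrow\quad\mathrm{KL}(P\|Q)\le5000\,\varepsilon^2.\tag{3}$$

We assume $\varepsilon\le1/300$ throughout.

## 4 Distribution Learning via Conditional Risks

### 4.1 Conditional Risk and KL Divergence

Following Shah et al. (2026), let $\rho_f=-\log f$ be the matched loss and $c_f=\mathbb E\rho_f(N_1)$ the pure-noise risk. The next identity is standard. Its Gaussian case involves the least-squares score of Loh and Bühlmann (2014).

**Lemma 1 (Excess risks add up).** *Let $f$ be bounded with finite entropy, and let $X\sim P_\Lambda$. For any acyclic $\hat\Lambda$, with residuals $Y=(I-\hat\Lambda)X$,*

$$\mathrm{KL}(P_\Lambda\|P_{\hat\Lambda})=\sum_{i=1}^d\big(\mathbb E\rho_f(Y_i)-c_f\big).$$

The two models need not share a topological ordering, and individual terms may be negative. It is therefore enough to bound each risk from above.

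### 4.2 The Top-Down Direction

Fix a loss $\ell$ and start from $S=\emptyset$. Choose

$$(i,\beta)\in\arg\min\big\{\hat{\mathbb E}\,\ell(X_i-\beta^\top X):\ i\notin S,\ \operatorname{supp}\beta\subseteq S,\ |\operatorname{supp}\beta|\le k\big\}.\tag{4}$$

Make $\beta$ the $i$th row of $\hat\Lambda$, add $i$ to $S$, and repeat until $S=[d]$. The output is acyclic and has in-degree at most $k$.

**Lemma 2 (Stability under mistakes).** *Every residual $Y_i$ produced by (4) satisfies $\hat{\mathbb E}\,\ell(Y_i)\le\max_j\hat{\mathbb E}\,\ell(N_j)$.*

The direction of the recursion matters here. A variable selected too early remains available as a regressor, so every true equation can still be used. A bottom-up recursion that deletes a variable too early takes it away from its children.

**Theorem 3 (Gaussian noise).** *Let $P\in\mathcal P_\phi(d,k)$ and $\ell(u)=u^2$. There is an absolute constant $C$ such that, if $n\ge Ck\log d$, then with probability at least $0.9$,*

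$$\mathrm{KL}(P\|P_{\hat\Lambda})\le Cd\sqrt{k\log d/n}.$$

*Hence $O(kd^2\log d/\varepsilon^4)$ samples suffice for proper learning. The same holds when the common noise variance is unknown and is estimated by the first minimum in (4).*

Now let $f$ be bounded and unimodal, meaning that its superlevel sets are intervals. Shift the matched loss to $\rho=\log(\sup f/f)\ge0$, and choose an integer $L\ge1$ with $\Pr(\rho(N_1)>L)\le1/(20nd)$. We use the rounded loss

$$\ell(u)=\begin{cases}\lceil n\rho(u)\rceil/n,&\rho(u)\le L,\\+\infty,&\rho(u)>L.\end{cases}\tag{5}$$

**Theorem 4 (Unimodal noise).** *Let $P\in\mathcal P_f(d,k)$ and run (4) with the loss (5). With probability at least $0.9$,*

$$\mathrm{TV}(P,P_{\hat\Lambda})^2\le CdL\sqrt{k\log(nd)/n},$$

*where $C$ is absolute. If $f$ is uniform on an interval, then on the same event $\mathrm{TV}(P,P_{\hat\Lambda})\le Cdk\log(nd)/n$.*

If $\int f^{1-\theta}<\infty$ for some $\theta\in(0,1)$, Markov's inequality for $e^{\theta\rho}$ allows $L=O(\log(nd))$. Thus $\tilde O(kd^2/\varepsilon^4)$ samples suffice for Laplace, Student-$t$, Cauchy and exponential noise. Neither theorem assumes faithfulness, bounded out-degree, or any upper or lower bound on the weights.

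### 4.3 The Lower Bound: Computation Enters

Fix $K\ge3$, the in-degree allowed in the output. Constants in this subsection and its proofs depend only on $K$, unless other fixed parameters are named. Let $\mathcal W(d)\subset\mathcal P_\phi(d,3)$ consist of the models with weights in $[0,1]$ and covariance eigenvalues in $[1/3,5]$.

For a centered Gaussian $P$ and an ordering $\prec$ of its variables, define

$$\Delta(P,\prec)=\frac12\sum_j\ \min_{S\subseteq\{i:\,i\prec j\},\ |S|\le K}\ \log\frac{\operatorname{Var}(X_j\mid X_S)}{\operatorname{Var}(X_j\mid X_{\{i:\,i\prec j\}})}.$$

Suppose a Gaussian $Q$ is Markov to a DAG with in-degree at most $K$ and topological ordering $\prec$. The chain rule, and the fact that cross-entropy is at least entropy, give

$$\mathrm{KL}(P\|Q)\ge\Delta(P,\prec).\tag{6}$$

**Blocks.** Put $r=K+1$. A *grid* is a $(K+2)\times(K+2)$ array with edges pointing right and down, so it has one source and one sink. A *block* $H$ consists of:

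- grids $D_1,\dots,D_r$ and $F_1,\dots,F_r$;
- paths $u_1\to\dots\to u_r$ and $z_1\to\dots\to z_{2r}$;
- for each $l\le r$, an edge from the sink of $F_l$ to $z_l$, and edges from the sink of $D_l$ to $u_l$ and to $z_{r+l}$.

Write $u=u_r$ and $z=z_{2r}$, and let $s_l$ be the source of $F_l$. All in-degrees and out-degrees are at most two. Given a matrix $W$ of edge weights, let $\xi$ follow the SEM on $H$ with standard normal noise.

The block has three *ports*, which are vectors in $\mathbb R^H$. With $e_j$ the coordinate vectors and coefficients $\eta_l$ to be chosen, they are

$$\mathbf u=e_u,\qquad\mathbf z=e_z,\qquad\mathbf y=\sum_{l=1}^r\eta_le_{s_l}.$$

For $p\in\mathbb R^H$ and $T\subseteq H$, define $p[T]\in\mathbb R^T$ by $\mathbb E[p^\top\xi\mid\xi_T]=p[T]^\top\xi_T$. Given an ordering of $H$, we use the following terms.

- The vector $p$ is *wide* at $T$ if $p[T]$ has more than $K$ nonzero entries.
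- The vector $p$ *moves* at $j$ if entry $j$ of $p[\{i:i\preceq j\}]$ is nonzero.
- The ordering is *tame* if no $e_j$ is wide at $\{i:i\prec j\}$.
- The *opening vertex* $\mathrm{op}(H)$ is the latest among the earliest vertices of $D_1,\dots,D_r$. The *closing vertex* $\mathrm{cl}(H)$ is defined in the same way from $F_1,\dots,F_r$.

**Lemma 5 (Rigidity of a block).** *There are rational edge weights in $(0,1/4]$ and rational $\eta_l\in(0,1]$ such that, in every tame ordering:*

*(a) $\mathrm{op}(H)\prec u$, and $\mathbf u$ moves at $u$;*

*(b) $\mathbf z$ moves at $\mathrm{cl}(H)$;*

*(c) $\mathbf z$ is wide at every prefix that contains $\mathrm{op}(H)$ but not $\mathrm{cl}(H)$;*

*(d) $\mathbf y$ is wide at every prefix that contains $\mathrm{cl}(H)$.*

We fix these weights from now on.

**Formulas.** Let $\Phi$ be a CNF formula in which each clause has two or three distinct variables and each literal occurs at most twice. Satisfiability of such formulas is NP-complete (Tovey, 1984): give each occurrence in a 3-CNF its own copy of the variable, and tie the copies together by a cycle of implications.

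Build a digraph $\Psi$ with two nodes $o^+,o^-$ for every occurrence $o$ of a literal. These two nodes are *partners*, and $\bar v$ denotes the partner of $v$. Join the nodes $o^-$ of each clause in a directed cycle. For complementary occurrences $o_1,o_2$, join $o_1^+$ and $o_2^+$ in both directions. All in-degrees and out-degrees of $\Psi$ are at most two.

A *solution* is a set $R$ that contains exactly one node of each partner pair and induces no directed cycle. A solution contains some $o^+$ from every clause and no complementary pair of them, so it yields a satisfying assignment. Conversely, a satisfying assignment yields a solution: take $o^+$ for true occurrences and $o^-$ for false ones.

**Links.** Take one block $H_v$ for each node $v$ of $\Psi$, and let $m$ be the total number of vertices. We link ports in two ways.

- For each partner pair, link port $\mathbf z$ of $H_v$ with port $\mathbf z$ of $H_{\bar v}$.
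- For each arc $v\to w$, link port $\mathbf u$ of $H_v$ with port $\mathbf y$ of $H_{\bar w}$.

Each link joins two different blocks. No two links join the same pair of blocks, because no clause contains complementary literals.

Let $B_0$ be block diagonal with blocks $I-W$. Viewing ports as vectors in $\mathbb R^m$, set

$$M=\sum_{\text{links }\{p,p'\}}\big(pp'^\top+p'p^\top\big),\qquad P_\Phi=\mathcal N\big(0,(B_0^\top B_0-bM)^{-1}\big).$$

This distribution can be computed from $\Phi$ and $b$ without knowing a solution.

**Lemma 6 (Solutions are hidden to second order).** *There is $b_0>0$ such that, for $0<b\le b_0$, every solution $R$ determines a model $P_R\in\mathcal W(m)$ with*

$$\mathrm{TV}\big(P_R^{\otimes n},P_\Phi^{\otimes n}\big)^2\le Cnmb^4\qquad\text{for all }n.$$

**Lemma 7 (Accurate orderings give solutions).** *There is $c_0>0$ such that, after decreasing $b_0$, the following holds for $0<b\le b_0$. If $\Delta(P_R,\prec)<c_0b^2$, then $\{v:\mathrm{cl}(H_{\bar v})\prec\mathrm{cl}(H_v)\}$ is a solution.*

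A *$K$-sparse learner* receives samples from $P\in\mathcal W(d)$ and returns only a DAG of in-degree at most $K$. With probability at least $2/3$, some centered Gaussian Markov to that DAG must be within total variation $\varepsilon$ of $P$. Learners are randomized Turing machines that read polynomially many bits of each sample entry. Every proper learner for $\mathcal P_\phi(d,k)$ with $3\le k\le K$ is a $K$-sparse learner.

**Theorem 8 (Computational lower bound).** *Fix $K\ge3$ and $a,\gamma>0$.*

*(i) Let $\varepsilon=\varepsilon_d$ be any sequence with $d^{-a}\le\varepsilon_d\le1/300$ for large $d$. If a polynomial-time $K$-sparse learner achieves accuracy $\varepsilon$ from at most $d^{2-\gamma}/\varepsilon^4$ samples for all large $d$, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

*(ii) If a polynomial-time $K$-sparse learner uses at most $d^a/\varepsilon^{4-\gamma}$ samples for all $d$ and $\varepsilon$, then $\mathsf{NP}=\mathsf{RP}$.*

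### 4.4 A Separation Between the Two Rates

With no limit on time, an unknown DAG costs about as many samples as an unknown tree.

**Proposition 9 (Statistical rate).** *The class $\mathcal P_\phi(d,k)$ can be properly learned from $O(kd\log d/\varepsilon^2)$ samples. For large $d$, every learner needs $\Omega(d/\varepsilon^2)$ samples.*

Together with Theorems 3 and 8, this gives the last row of Table 1. The gap appears already at constant accuracy, where the rates are about $d$ and $d^2$, and it holds on well-conditioned models. It also depends on the noise. For uniform noise, Theorem 4 gives an efficient proper learner with $\tilde O(d/\varepsilon)$ samples.

### 4.5 Algorithms

To implement (4), first fit each variable on every set of at most $k$ others and store the risks. The recursion then only compares stored values.

For squared loss this takes $nd^{k+O(1)}$ arithmetic operations. Appendix A.3 shows that rounded data suffice on $\mathcal W(d)$, so the upper and lower bounds hold in the same model of computation.

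For the loss (5), we take the intervals $\{\rho\le j/n\}$, $0\le j\le nL$, as given with $f$. On a fixed support, the empirical risk is constant on each face of an arrangement of $O(n^2L)$ hyperplanes in at most $k$ dimensions. Enumerating the faces (Edelsbrunner et al., 1986) gives $(ndL)^{O(k)}$ operations in total, even for a nonconvex loss.

## 5 Conclusion

The top-down conditional-risk recursion learns the distribution of a sparse SEM whether or not it finds the causal order. For Gaussian noise and in-degree at least three, its sample size is about the square of the statistical optimum. No efficient proper learner improves on it by a polynomial factor unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

Three questions remain. Our lower bound does not cover in-degree two. It does not apply to learners that return dense models. Finally, we have not determined the best efficient rate for non-Gaussian noise, where Theorem 4 gives only upper bounds.

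## References

- Adleman, L. (1978). Two theorems on random polynomial time. *FOCS*.
- Bhattacharyya, A., Gayen, S., Price, E., and Vinodchandran, N. V. (2021). Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*.
- Bhattacharyya, A., Choo, D., Gajjala, R., Gayen, S., and Wang, Y. (2022). Learning sparse fixed-structure Gaussian Bayesian networks. *AISTATS*.
- Bhattacharyya, A., Gayen, S., George John, P., Sen, S., and Vinodchandran, N. V. (2024). Distribution learning meets graph structure sampling. arXiv:2405.07914.
- Bhattacharyya, A., Choo, D., Gayen, S., and Myrisiotis, D. (2025). Learnability of parameter-bounded Bayes nets. *AAAI*.
- Blanc, G., Koch, C., Strassle, C., and Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.
- Brustle, J., Cai, Y., and Daskalakis, C. (2020). Multi-item mechanisms without item-independence: Learnability via robustness. *EC*.
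- Chen, W., Drton, M., and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika*, 106.
- Chickering, D. M., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5.
- Choo, D., Yang, J. Q., Bhattacharyya, A., and Canonne, C. L. (2024). Learning bounded-degree polytrees with known skeleton. *ALT*.
- Daskalakis, C., Kandiros, V., and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. *ICML*.
- Daskalakis, C. and Pan, Q. (2021). Sample-optimal and efficient learning of tree Ising models. *STOC*.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, I.
- Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
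- Devroye, L., Mehrabian, A., and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
- Edelsbrunner, H., O'Rourke, J., and Seidel, R. (1986). Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.*, 15.
- Gao, M., Tai, W. M., and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. *AISTATS*.
- Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.
- Loh, P.-L. and Bühlmann, P. (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. *JMLR*, 15.
- Papadimitriou, C. H. (1979). The serializability of concurrent database updates. *JACM*, 26.
- Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101.
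- Shah, U., Birmpa, P., and Morrison, R. (2026). Learning non-Gaussian SEMs with conditional risk, and why the direction of recursion matters. arXiv:2610.14246.
- Shin, D., Kang, B., Lee, I., and Park, G. (2026). Hold-out scoring for efficient Gaussian DAG learning. arXiv:2610.02785.
- Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 8.
- Wang, Y., Gao, M., Tai, W. M., Aragam, B., and Bhattacharyya, A. (2024). Optimal estimation of Gaussian (poly)trees. *AISTATS*.

## A Proofs

### A.1 Proof of Lemma 1

Both $I-\Lambda$ and $I-\hat\Lambda$ have determinant one. The two densities at $X$ are therefore $\prod_if(N_i)$ and $\prod_if(Y_i)$. Take the expected logarithm of their ratio. ∎

### A.2 Proof of Lemma 2

Let $S$ be any proper subset of $[d]$, and let $j$ be the first vertex outside $S$ in a true topological ordering. Then $\mathrm{PA}(j)\subseteq S$. So $j$ with its true coefficients is feasible in (4), and its objective value is $\hat{\mathbb E}\,\ell(N_j)$. ∎

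### A.3 Proof of Theorem 3

Let $\Sigma=\mathbb EXX^\top$ and $\hat\Sigma=\hat{\mathbb E}XX^\top$. After whitening, any $k+1$ columns of the data form a standard Gaussian matrix. Its singular values lie within $\sqrt{k+1}+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Take a union bound over at most $d^{k+1}$ sets of columns. With probability at least $0.9$,

$$(1-\delta)\,v^\top\Sigma v\le v^\top\hat\Sigma v\le(1+\delta)\,v^\top\Sigma v\quad\text{for all }(k+1)\text{-sparse }v,\tag{7}$$

where $\delta=C'\sqrt{k\log d/n}\le1/3$.

The rows of $I-\Lambda$ and $I-\hat\Lambda$ are $(k+1)$-sparse. Lemma 2 and (7) give $\mathbb EY_i^2\le(1+\delta)/(1-\delta)\le1+3\delta$. By Lemma 1, the KL divergence is at most $3d\delta/2$. Pinsker's inequality gives the sample bound.

If the noise variance is $\sigma^2$, then $\min_i\Sigma_{ii}=\sigma^2$. So $\hat\sigma^2=\min_i\hat\Sigma_{ii}$ is within a factor $1\pm\delta$ of $\sigma^2$, and $\mathbb EY_i^2\le(1+3\delta)\sigma^2$. The divergence of the fitted model is

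$$\tfrac12\sum_i\big(\mathbb EY_i^2/\hat\sigma^2-1+\log(\hat\sigma^2/\sigma^2)\big)=O(d\delta).$$

Finally, for unit variance, rounding every data entry by at most $\tau$ changes $(v^\top\hat\Sigma v)^{1/2}$ by at most

$$\tau\|v\|_1\le\tau\sqrt{k+1}\,\|I-\Lambda\|\,(v^\top\Sigma v)^{1/2}.$$

On $\mathcal W(d)$, taking $\tau=1/n$ preserves (7) with a larger constant. ∎

### A.4 Proof of Theorem 4

Call $\{x:v^\top x\in J\}$ a *slab* if $v$ is $(k+1)$-sparse and $J$ is an interval. On a fixed support, a slab is an intersection of two halfspaces in $\mathbb R^{k+1}$. Hence slabs cut out at most $G=(nd)^{O(k)}$ subsets of any $2n$ points.

We use two Vapnik–Chervonenkis inequalities (Devroye et al., 1996, Chapter 12). The probability that some slab has empirical and true measure differing by more than $\delta$ is at most $8Ge^{-n\delta^2/32}$. The probability that some slab contains the whole sample but has true measure below $1-\delta^2$ is at most $2G\,2^{-n\delta^2/2}$.

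Take $\delta^2=C'k\log(nd)/n$, with $C'\ge1$ so large that these probabilities sum to at most $1/20$. With probability at least $19/20$, all $nd$ sampled noise values have $\rho\le L$. Fix a sample for which all three good events hold. From now on, $\Pr$ and $\mathbb E$ refer to a fresh draw of $X$.

By Lemma 2, every residual has finite empirical loss. So the slab $\{\rho(Y_i)\le L\}$ contains the sample, and

$$\Pr(\rho(Y_i)>L)\le\delta^2.\tag{8}$$

Let $p$ and $q$ be the true and fitted densities. If $f$ is uniform, they equal the same constant on their supports. Then $\mathrm{TV}=\Pr(q(X)=0)\le d\delta^2$, which proves the last claim.

For general $f$, we may assume $d\delta\le1$, since otherwise the bound is trivial. Put $\rho_L=\min(\rho,L)=\int_0^L\mathbf 1\{\rho>x\}\,dx$. For each sparse $v$, the empirical and true means of $\rho_L(v^\top X)$ differ by at most $L\delta$. Also $\rho_L\le\ell$ everywhere, and $\ell\le\rho_L+1/n$ wherever $\ell$ is finite. Lemma 2 gives

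$$\mathbb E\rho_L(Y_i)\le\mathbb E\rho_L(N_1)+2L\delta+1/n\le\mathbb E\rho_L(N_1)+3L\delta.$$

Thus $Z=\sum_i(\rho_L(Y_i)-\rho_L(N_i))$ satisfies $\mathbb EZ\le3dL\delta$ and $Z\ge-dL$.

Let $\mathcal E$ be the event that $\rho(Y_i)\le L$ and $\rho(N_i)\le L$ for all $i$. By (8), $\Pr(\mathcal E^c)\le d\delta^2+1/(20n)\le2d\delta^2\le2\delta$. Hence $\mathbb E[Z\mathbf 1_{\mathcal E}]\le5dL\delta$. On $\mathcal E$ we have $Z=\log(p(X)/q(X))$, so

$$\int\sqrt{pq}\ \ge\ \mathbb E\big[e^{-Z/2}\mathbf 1_{\mathcal E}\big]\ \ge\ \Pr(\mathcal E)-\tfrac12\mathbb E[Z\mathbf 1_{\mathcal E}]\ \ge\ 1-\tfrac92dL\delta.$$

Therefore $\mathrm{TV}^2\le2(1-\int\sqrt{pq})\le9dL\delta$. ∎

### A.5 Proof of Lemma 5

**Choice of weights.** Each conditional independence not implied by d-separation confines the parameters of a linear Gaussian SEM to the zero set of a nonzero polynomial (Spirtes et al., 2000, Theorem 3.2). This remains true with unit noise variances, because rescaling the variables makes the variances one and preserves conditional independences. We can therefore choose faithful rational weights in $(0,1/4]$.

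For $j\notin T$ and $i\in T$, entry $i$ of $e_j[T]$ is then nonzero exactly when $i$ and $j$ are d-connected given $T\setminus\{i\}$. In particular, we have the following *path rule*. Entry $i$ of $e_j[T]$ is nonzero if $i=j$, or if a directed path between $i$ and $j$, in either direction, meets $T$ only in $i$.

Each entry of each $\mathbf y[T]$ is a linear form in $(\eta_l)$, and there are finitely many such forms. Choose $(\eta_l)$ so that none of the nonzero forms vanishes. Then $\operatorname{supp}\mathbf y[T]=\bigcup_l\operatorname{supp}e_{s_l}[T]$ for every $T$.

**Grid claim.** Let $\Gamma$ be one of the grids, and let $v\notin\Gamma$ be a descendant of its sink. We claim that in a tame ordering, some vertex of $\Gamma$ precedes $v$.

Suppose not. Let $j$ be the first vertex for which $\{i:i\preceq j\}$ meets all rows of $\Gamma$ or meets all its columns. By symmetry, assume it meets all rows. The set $T=\{i:i\prec j\}$ contains $v$, misses the row of $j$, and misses some column. It meets each of the other $K+1$ rows.

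In each of those rows, choose a vertex $i\in T$ nearest to the missed column. Walk from $i$ along its row to that column, along the column to the row of $j$, and along that row to $j$. This path meets $T$ only in $i$. Every collider on it is an ancestor of $v\in T\setminus\{i\}$, so the path is d-connecting. Hence $e_j[T]$ has at least $K+1$ nonzero entries, which contradicts tameness.

**(a)** The vertex $u$ descends from the sink of every $D_l$, so the claim gives $\mathrm{op}(H)\prec u$. The port $\mathbf u$ moves at $u$ by the path rule.

**(b)** The vertex $\mathrm{cl}(H)$ is the earliest vertex of some $F_l$. By the claim, it precedes $z_l,\dots,z_{2r}$. So there is a directed path from $\mathrm{cl}(H)$ to $z$ whose other vertices all come later. Apply the path rule.

**(c)** Such a prefix $T$ meets every $D_l$. By the proof of (b), it contains none of $z_{r+1},\dots,z_{2r}$. For each $l$, follow a directed path from a vertex of $T\cap D_l$ to $z$. The last vertex of $T$ on this path lies in $D_l$, and by the path rule it has a nonzero entry in $\mathbf z[T]$. This gives $r>K$ nonzero entries.

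**(d)** Such a prefix $T$ meets every $F_l$. Follow a directed path from $s_l$ to a vertex of $T\cap F_l$. The first vertex of $T$ on this path lies in $F_l\cap\operatorname{supp}e_{s_l}[T]$. Hence $\mathbf y[T]$ has at least $r$ nonzero entries. ∎

### A.6 Proof of Lemma 6

**The model.** Let $\alpha=(I-W)^{-\top}\mathbf z$, a nonnegative vector. Define a weighted adjacency matrix $A$ by the following edges.

- For each $v\in R$ and each $j\in H_v$, an edge of weight $\alpha_j$ from vertex $z$ of $H_{\bar v}$ to $j$.
- For each arc $v\to w$ of $\Psi$ and each $l$, an edge of weight $\eta_l$ from vertex $u$ of $H_v$ to vertex $s_l$ of $H_{\bar w}$.

Let $P_R$ be the SEM with standard normal noise and $I-\Lambda=B_0-bA$.

**In-degree.** A vertex $s_l$ has no parent in its block, at most one parent of the first kind, and at most two of the second. Every other vertex has at most two parents in its block and at most one of the first kind. So the in-degree is at most three.

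**Acyclicity.** Split $H_v$ into $H_v'$, made of the grids $D_l$ and the $u$-path, and $H_v''$, made of the grids $F_l$ and the $z$-path. Order each half topologically, and list the halves as follows:

1. all $H_v'$ with $v\notin R$;
2. for each $v\in R$, in a topological ordering of the subgraph of $\Psi$ induced by $R$, first $H_{\bar v}''$ and then $H_v'$;
3. all $H_v''$ with $v\in R$.

Edges between the halves of one block run from $H_v'$ to $H_v''$, which is forward in this list. Edges of the first kind run from $H_{\bar v}''$ to $H_v$ with $v\in R$, which is also forward.

An arc $v\to w$ gives edges from $H_v'$ to $H_{\bar w}''$. If $v\notin R$, their tail is in group 1. If $w\notin R$, their heads are in group 3. Otherwise $v$ precedes $w$ in group 2. In every case the edges point forward.

**The precision matrix.** For $x\in\mathbb R^m$, consider $(B_0x)^\top(Ax)$. Within a block, $\alpha^\top(I-W)=\mathbf z^\top$, and $(B_0x)_{s_l}=x_{s_l}$. So each link $\{p,p'\}$ contributes exactly $(p^\top x)(p'^\top x)$, whichever partners lie in $R$. It follows that $B_0^\top A+A^\top B_0=M$. The precision matrix of $P_R$ is therefore

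$$\Omega_R=B_0^\top B_0-bM+b^2A^\top A.\tag{9}$$

The matrices $A$ and $M$ have bounded absolute row and column sums, so their operator norms are at most $C$. The row and column sums of $W$ are at most $1/2$, so the eigenvalues of $B_0^\top B_0$ lie in $[1/4,9/4]$. For small $b_0$, the precision matrices of $P_R$ and $P_\Phi$ both have eigenvalues in $[1/5,3]$, and $P_R\in\mathcal W(m)$.

These two precision matrices differ by $O(b^2)$ in operator norm. By (2), $\mathrm{KL}(P_R\|P_\Phi)\le Cmb^4$. Additivity of KL divergence and Pinsker's inequality finish the proof. ∎

### A.7 Proof of Lemma 7

**No vertex is overloaded.** Let $c_1>0$ be a small constant, fixed below. Call $j$ *overloaded* if its regression on all its predecessors under $P_R$ has more than $K$ coefficients of magnitude at least $c_1b$.

A predictor with $K$ variables omits one of these coefficients. Since the covariance eigenvalues lie in $[1/3,5]$, its excess variance is at least $c_1^2b^2/3$, while the full residual variance is at most $5$. An overloaded vertex therefore gives

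$$\Delta(P_R,\prec)\ge\tfrac12\log(1+c_1^2b^2/15)\ge c_0b^2$$

for a suitable $c_0$. Under the hypothesis, no vertex is overloaded.

**First-order expansion.** Fix $j$ and put $T=\{i:i\preceq j\}$. Let $\Sigma=\Omega_R^{-1}$ and $\Sigma_0=(B_0^\top B_0)^{-1}$. Let $\Theta$ and $\Theta_0$ be the inverses of their $T\times T$ submatrices. The regression coefficients of $j$ are $-\Theta_{ji}/\Theta_{jj}$, where $\Theta_{jj}\in[1/5,3]$.

By (9), $\Sigma=\Sigma_0+b\Sigma_0M\Sigma_0+O(b^2)$. Restricting to $T$ and inverting gives

$$\Theta=\Theta_0-b\,\Pi^\top M\Pi+O(b^2),\qquad\Pi=(\Sigma_0)_{[m],T}\,\Theta_0.$$

The remainders are in operator norm. They are uniform in $m$ and $T$, because every matrix inverted has its eigenvalues in a fixed positive interval.

Blocks are independent under $\Sigma_0$. So for a port $p$ of a block $H$, the vector $\Pi^\top p$ is $p[T\cap H]$, extended by zeros. Let $j\in H$. If $i\in T$ lies in a block $H'$ joined to $H$ by the link $\{p,p'\}$, then

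$$\Theta_{ji}=-b\;p[T\cap H]_j\;p'[T\cap H']_i+O(b^2).$$

If instead $i\in H$, its regression coefficient is $e_j[(T\cap H)\setminus\{j\}]_i+O(b)$.

A block has constant size, so the nonzero entries of all these vectors are bounded away from zero. For small enough $c_1$ and $b_0$, the absence of overloaded vertices thus has two consequences:

1. The ordering is tame on every block.
2. If a port moves at $j$, then no port linked to it is wide at the set of vertices of its own block that precede $j$.

**Decoding.** Let $R'=\{v:\mathrm{cl}(H_{\bar v})\prec\mathrm{cl}(H_v)\}$. It contains exactly one node of each partner pair.

Let $w\in R'$. By Lemma 5(b), port $\mathbf z$ of $H_{\bar w}$ moves at $\mathrm{cl}(H_{\bar w})$. The prefix of $H_w$ before that vertex does not contain $\mathrm{cl}(H_w)$. By consequence 2 and Lemma 5(c), it does not contain $\mathrm{op}(H_w)$ either. Hence

$$\mathrm{cl}(H_{\bar w})\prec\mathrm{op}(H_w).$$

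Now let $v\to w$ be an arc, and let $u$ be the corresponding vertex of $H_v$. Consequence 2 and Lemma 5(a) and (d) give

$$\mathrm{op}(H_v)\prec u\prec\mathrm{cl}(H_{\bar w}).$$

So $\mathrm{op}(H_v)\prec\mathrm{op}(H_w)$ along every arc inside $R'$, and $R'$ induces no directed cycle. ∎

### A.8 Proof of Theorem 8

Consider formulas with $\nu$ literal occurrences, for large $\nu$. Then $m=2\nu|H|$, and each formula has an encoding of $O(\nu\log\nu)$ bits. Fix a solution $R(\Phi)$ for every satisfiable $\Phi$.

We stop the learner if it exceeds its time bound. Samples from $P_\Phi$, rounded to polynomially many bits, can be generated in polynomial time with total variation error $o(1)$ for the whole sample. It suffices to compute a Cholesky factor and standard normal variables with polynomially many extra bits, since each coordinate has bounded density.

**(i)** Put $q=\lceil4/\gamma\rceil+1$, $d=m^q$, $t=d/m$ and $\varepsilon=\varepsilon_d$. Choose $b$ to be an integer power of two with

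$$\frac{50000\,\varepsilon^2}{c_0t}\le b^2<\frac{200000\,\varepsilon^2}{c_0t}.$$

For large $m$ we have $b\le b_0$. Since $n\le d^{2-\gamma}/\varepsilon^4$,

$$nmb^4\le Cm\,d^{2-\gamma}/t^2=Cm^3d^{-\gamma}\le C/m.\tag{10}$$

Let $U$ be any nonempty set of satisfiable formulas with $\nu$ occurrences. Draw $\Phi_1,\dots,\Phi_t$ independently and uniformly from $U$. Run the learner on

$$P=P_{R(\Phi_1)}\otimes\dots\otimes P_{R(\Phi_t)}\in\mathcal W(d),$$

and let $\prec$ be a topological ordering of its output.

Conditioning on variables from other factors does not change a conditional variance, so $\Delta$ is additive over the factors. When the learner succeeds, (3) and (6) give

$$\sum_{i=1}^t\Delta(P_{R(\Phi_i)},\prec)\le5000\,\varepsilon^2\le c_0b^2t/10.$$

Lemma 7 then produces solutions for at least $9t/10$ of the formulas. Hence there is a fixed index $i$ for which $\Phi_i$ is solved with probability at least $\frac23\cdot\frac9{10}=0.6$.

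Replace the samples of factor $i$ alone by simulated samples from $P_{\Phi_i}$. By Lemma 6 and (10), the success probability changes by $o(1)$, uniformly in $U$. So it stays above $1/2$.

The procedure now makes no use of $R(\Phi_i)$. The rounded samples of the other factors and all coin tosses are independent of $\Phi_i$. By averaging, we can fix them so that at least half of the formulas in $U$ are solved. This gives a deterministic circuit whose size is bounded by a polynomial in $\nu$ that does not depend on $U$.

Start with $U$ equal to the set of all satisfiable formulas with $\nu$ occurrences. Remove those solved by the circuit, and repeat. After $O(\nu\log\nu)$ rounds none remain. Running all these circuits and checking their outputs decides satisfiability, so $\mathsf{NP}\subseteq\mathsf{P/poly}$.

**(ii)** Take $d=m$, and let $b$ be the largest integer power of two not exceeding $m^{-\lceil(a+2)/\gamma\rceil}$. Put $\varepsilon=cb$, where $c$ is rational and $5000c^2<c_0$. Then $n$ and $1/\varepsilon$ are polynomial in $m$, and

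$$nmb^4\le Cm^{a+1}b^\gamma\le C/m.$$

Suppose $\Phi$ is satisfiable. By (3), (6) and Lemma 7, samples from $P_{R(\Phi)}$ lead to a solution with probability at least $2/3$. By Lemma 6, simulated samples from $P_\Phi$ do so with probability at least $1/2$. We accept only after checking the solution, so unsatisfiable formulas are never accepted. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

### A.9 Proof of Proposition 9

**Upper bound.** Split the sample into halves of size $n'$. For each of the at most $d^{kd}$ DAGs of in-degree at most $k$, fit the weights by least squares on the first half. For the true DAG, with in-degrees $k_i$, Lemma 1 and the mean of the inverse Wishart distribution give an expected KL divergence of

$$\frac12\sum_i\frac{k_i}{n'-k_i-1}=O(kd/n).$$

By the inequalities of Markov and Pinsker, this candidate is within $O(\sqrt{kd/n})$ of $P$ in total variation with probability at least $0.9$.

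Apply the minimum distance estimate (Devroye and Lugosi, 2001, Chapter 6) to the second half. Given $G$ candidates, with probability at least $0.9$ it returns one whose total variation error is at most three times the best, plus $O(\sqrt{\log G/n})$. Here the resulting error is $O(\sqrt{kd\log d/n})$.

**Lower bound.** Take $\lfloor d/2\rfloor$ disjoint edges with weights $\pm b$, where $b=C\varepsilon/\sqrt d$. The Gilbert–Varshamov bound gives $e^{cd}$ sign patterns, any two of which differ on a constant fraction of the edges. For large $d$, each differing edge contributes $\Theta(b^2)$ to $\|\lambda\|_2^2$ in (2). For large $C$, the models are therefore more than $2\varepsilon$ apart in total variation, and their pairwise KL divergences are $O(\varepsilon^2)$. Fano's inequality gives $n=\Omega(d/\varepsilon^2)$. ∎
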